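# The Inapproximability Threshold of Power Allocation with Inelastic Demands in AC Electric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sharing a limited supply of AC power among $n$ customers with inelastic demands leads to the complex-demand knapsack problem. An $(\alpha,\beta)$-approximation earns a fraction $\alpha$ of the optimal utility and exceeds the capacity by a factor of at most $\beta$. Let $\phi$ be the maximum phase angle. Khonji, Chau and Elbassioni proved NP-hardness in two extreme cases: $\phi>\frac\pi2$ with $\beta=1$, and $\phi$ exponentially close to $\pi$. We determine where the hardness begins. Let $0<\phi<\pi$, $\alpha$ and $\beta>1$ be polynomial-time computable functions of $n$, and put
$$K=1+\frac{\max\{0,-\cot\phi\}}{\sqrt{\beta^2-1}},\qquad W=\Big(1+\frac{\tan(\phi/2)}{\sqrt{\beta^2-1}}\Big)\Big(1+\frac1{\max\{1-\alpha,\beta-1\}}\Big).$$
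The governing quantity is $K$ if $\alpha$ is bounded away from 1, and $W$ if $\alpha$ tends to 1. We give deterministic algorithms whose running time is this quantity times a polynomial. If the quantity is $n^{\omega(1)}$, no polynomial-time algorithm exists unless FPT=W[1]. For $\phi=\pi-\delta\ge\frac{3\pi}4$ and $\beta=1+\epsilon\le2$, the quantity is of order $\delta^{-1}\epsilon^{-1/2}$ for fixed $\alpha<1$, and $\delta^{-1}\epsilon^{-3/2}$ for $\alpha=1$. A polynomial improvement of either bound would solve subset sum, with $m$ numbers and target $B$, in time $B^{1-\Omega(1)}m^{O(1)}$.

**Keywords**—Smart Grid, Complex-Demand Knapsack Problem, Hardness Results, Bi-criteria Approximation.

## I. INTRODUCTION

A smart grid that cannot serve all of its customers must choose among them, and many loads are of use only when served in full. In an alternating current (AC) system, a load is a complex number whose components are its active and reactive power. Generators and lines limit the magnitude of the total load. Loads with different phases can therefore partly cancel, which cannot happen in classical resource allocation.

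Yu and Chau [2] modelled this choice as the *complex-demand knapsack problem* (CKP). Its approximability depends on the maximum phase angle $\phi$ between demands. There is a PTAS for $\phi\le\frac\pi2$, and a $(1,1+\epsilon)$-approximation in time polynomial in $n$, $1/\epsilon$ and $1/(\pi-\phi)$ [4]. Khonji, Chau and Elbassioni [1, Theorem 4.1] showed that, unless P=NP, no approximation is possible if $\phi>\frac\pi2$ and the capacity must be respected. They also ruled out bi-criteria approximation when $\pi-\phi$ is exponentially small. These results leave open the angles and capacity violations between the polynomial and the exponential scale. They also leave open the true cost of approximation.

In this paper we identify a single quantity $\Gamma$ that governs the problem. It equals $K$ when $\alpha$ is bounded away from 1, and $W$ when $\alpha\to1$. For polynomial-time computable parameters with $0<\phi<\pi$ and $\beta>1$, we prove the following.

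- An $(\alpha,\beta)$-approximation can be computed in time $\Gamma$ times a polynomial.
- If $\Gamma=n^{\omega(1)}$, polynomial time is impossible unless FPT=W[1]. In particular, for fixed $\alpha$ and $\beta$, hardness near $\pi$ begins as soon as $\pi-\phi$ is superpolynomially small.
- If $K\ge2^{n^c}$ for some constant $c>0$, then P≠NP suffices. This contains both parts of [1, Theorem 4.1].
- For fixed $\alpha<1$ and for $\alpha=1$, lowering the exponent of $\Gamma$ would solve subset sum in time $B^{1-\Omega(1)}m^{O(1)}$.

Table I gives the order of $\Gamma$ in the main cases.

| Maximum angle | Fixed $\alpha<1$ | $\alpha=1$ |
|---|---|---|
| $\phi\le\frac\pi2$ | $1$ | $(1+\phi/\sqrt\epsilon)/\epsilon$ |
| $\phi=\frac\pi2+\theta$, $0\le\theta\le\frac\pi4$ | $1+\theta/\sqrt\epsilon$ | $\epsilon^{-3/2}$ |
| $\phi=\pi-\delta$, $0<\delta\le\frac\pi4$ | $\delta^{-1}\epsilon^{-1/2}$ | $\delta^{-1}\epsilon^{-3/2}$ |

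*Table I: The order of $\Gamma$ for $\beta=1+\epsilon\le2$. The entry 1 is the known PTAS.*

Sec. II reviews earlier work and Sec. III fixes the notation. Sec. IV contains the hardness results, Sec. V the matching algorithms, and Sec. VI the conclusion.

## II. RELATED WORK

For $\phi\le\frac\pi2$, CKP has no FPTAS unless P=NP [2], [3]. Chau, Elbassioni and Khonji [4] gave the PTAS and the bi-criteria FPTAS, and restated the hardness theorem of [1]. Elbassioni and Nguyen [5] obtained a PTAS by guessing the most valuable users and rounding a convex relaxation. We adapt their method in one case of Sec. V. Extensions to scheduling appear in [6], and [7] surveys the area. The bi-criteria schemes of [4], [6] round demands to a grid and take time $(n(1+\tan\theta)/\epsilon)^{O(1)}$, where $\theta=\max\{0,\phi-\frac\pi2\}$. A direct dynamic program on a square grid of spacing $\epsilon C/n$ has on the order of $n^2(1+\tan\theta)\epsilon^{-2}$ cells. Our algorithms replace $\epsilon^{-2}$ by $\epsilon^{-3/2}$ for $\alpha=1$, and by $\epsilon^{-1/2}$ for fixed $\alpha<1$.

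Kulik and Shachnai [8] reduced $k$-SUM to 2-dimensional knapsack. Bringmann, Kulik and Węgrzycki [9] recently proved a fine-grained equivalence between these problems. Abboud et al. [10] excluded time $B^{1-\Omega(1)}m^{O(1)}$ for subset sum under the Strong Exponential Time Hypothesis. Refutations of the Exponential Time Hypothesis have since been claimed (see [9, footnote 1]), so we assume neither hypothesis. We state our result on exponents as a reduction.

The first of our two gadgets is that of [1]. The second extends the unit-utility gadgets of [2], [8] by splitting numbers into digits and guessing carries, as in [11]. Our dynamic program uses an idea from the approximation of convex bodies and from coresets [12], [13]: nearest neighbours of sites spaced $\sqrt\epsilon$ apart give error $O(\epsilon)$.

## III. PROBLEM DEFINITIONS AND NOTATIONS

### A. Complex-demand Knapsack Problem

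Write $z^{\rm R}$ and $z^{\rm I}$ for the real and imaginary parts of $z\in\mathbb C$, and $\langle z,w\rangle\triangleq\mathrm{Re}(z\bar w)$. User $j\in\mathcal N=\{1,\dots,n\}$ has a demand $d_j\in\mathbb C$ and a utility $u_j\ge0$. The capacity is $C>0$, and all data are rational. For $S\subseteq\mathcal N$ let $d(S)=\sum_{j\in S}d_j$, and use the same notation for other sums. The problem is
$$\text{(CKP)}\qquad \mathrm{OPT}=\max\{u(S): S\subseteq\mathcal N,\ |d(S)|\le C\}.$$

For $0<\phi<\pi$, let $\mathcal D_\phi$ be the cone of complex numbers with argument in $[0,\phi]$, including 0. In CKP$[0,\phi]$ all demands lie in $\mathcal D_\phi$. In CKP$[\phi,\phi]$, both boundary rays also contain a nonzero demand. The angle is specified by the rational number $t\triangleq\tan(\phi/2)$. With $\theta\triangleq\max\{0,\phi-\frac\pi2\}$ we have $\tan\theta=\max\{0,(t-1/t)/2\}$, and hence
$$2\tan\theta\le t\le1+2\tan\theta.\tag{1}$$

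### B. Approximation Algorithms

For rational $0<\alpha\le1<\beta$, an *$(\alpha,\beta)$-approximation* is a set $S$ with $u(S)\ge\alpha\,\mathrm{OPT}$ and $|d(S)|\le\beta C$. Put
$$\eta\triangleq1-\alpha,\qquad\epsilon\triangleq\beta-1,\qquad\mu\triangleq\max\{\eta,\epsilon\},\qquad\lambda\triangleq\sqrt{\beta^2-1},$$
$$K\triangleq1+\frac{\tan\theta}\lambda,\qquad W\triangleq\Big(1+\frac t\lambda\Big)\Big(1+\frac1\mu\Big).$$
Note that $K\le W$. We let $L$ denote the total encoding length of the instance and of $t,\alpha,\beta$.

*Definition 3.1:* A *regime* is a sequence $(\phi_n,\alpha_n,\beta_n)_{n\ge1}$, computable in time $n^{O(1)}$, of one of two kinds. It is *coarse* if $\sup_n\alpha_n<1$, and then $\Gamma_n\triangleq K_n$. It is *fine* if $\alpha_n\to1$, and then $\Gamma_n\triangleq W_n$.

### C. Subset Sum Problems

An instance of SUBSUM consists of an integer $B\ge1$ and integers $a_1,\dots,a_m\in[0,B]$. It asks for a set $S$ of indices with $a(S)=B$. The problem $k$-SUM also requires $|S|=k$. Appending $m$ zeros turns SUBSUM into $k$-SUM with $k=m$.

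We use FPT≠W[1] in the following form: for no function $f$ is there an algorithm that detects $r$-cliques in $N$-vertex graphs in time $f(r)N^{O(1)}$. If the limits in Definition 3.1 and Theorem 4.1(b) have computable rates, only computable $f$ need be excluded.

## IV. HARDNESS OF POWER ALLOCATION IN AC ELECTRIC SYSTEMS

Our main result locates the boundary of polynomial-time approximability.

*Theorem 4.1:* Fix a regime, and consider computing an $(\alpha_n,\beta_n)$-approximation on instances with $n$ users.

- **(a)** For CKP$[0,\phi_n]$, this can be done in time $\Gamma_nL^{O(1)}$. The time is thus polynomial if $\Gamma_n\le n^{O(1)}$.
- **(b)** If $\Gamma_n=n^{\omega(1)}$, there is no polynomial-time algorithm for CKP$[\phi_n,\phi_n]$ unless FPT=W[1].
- **(c)** Suppose that, for some $c>0$ and all large $n$, we have $\Gamma_n\ge2^{n^c}$ and, if the regime is fine, $\eta_n\le n^{-c}$. Then there is no polynomial-time algorithm for CKP$[\phi_n,\phi_n]$ unless P=NP.

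The next theorem concerns the exponent of $\Gamma$. Here the index $\ell$ of the regime is not tied to the number of users.

*Theorem 4.2:* Fix a regime with $\Gamma_\ell=2^{\ell+o(\ell)}$. If it is fine, assume that $\eta_\ell\le2^{-c\ell}$ for some $c>0$ and all large $\ell$. Let $0<\gamma'<\gamma<1$. Suppose that an algorithm, given $\ell$ and any instance of CKP$[\phi_\ell,\phi_\ell]$, finds an $(\alpha_\ell,\beta_\ell)$-approximation in time $\Gamma_\ell^{1-\gamma}(\ell+L)^{O(1)}$. Then SUBSUM can be solved in time $B^{1-\gamma'}m^{O(1)}$.

Theorem 4.1(a) follows from Theorem 5.1 below. The other statements rest on one reduction.

*Lemma 4.3:* Consider a $k$-SUM instance with $m$ numbers and target $B$, and let $n\ge m+3$. Suppose that either

- (i) $K\ge36k^4B$, or
- (ii) $W\ge36k^4B$ and $\eta<1/k$.

Then the instance can be decided with at most $k$ calls to an $(\alpha,\beta)$-approximation algorithm on $n$-user instances of CKP$[\phi,\phi]$. The remaining work is polynomial in $n$, $k$, $\log B$ and the lengths of $t,\alpha,\beta$.

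*Proof:* We accept exactly when some returned set, restricted to users $1,\dots,m$, solves the $k$-SUM instance. It suffices to show that this happens on every "yes" instance.

We build instances of CKP$[0,\phi]$ with at most $m+1$ users. We then pad them to $n$ users with demands $\Delta$ and $\Delta e^{\mathbf i\phi}$, using both, where $\Delta=(1+t)\beta C+1$. These demands are rational, and their projections on the bisector of $\mathcal D_\phi$ exceed $\beta C$. Every demand has a nonnegative projection on the bisector. So the added users occur in no feasible or returned set, and we ignore them.

**Case 1: $K\ge5k^2B$.** Let $D=kB+1$ and $B'=B+kD\le3k^2B$. Then $\tan\theta>\lambda B'$. Following [1], set
$$d_j=a_j+D,\qquad u_j=\frac\alpha{m+1}\qquad(j\le m),$$
$$d_{m+1}=-B'+\mathbf iB'\cot\theta,\qquad u_{m+1}=1,\qquad C=B'\cot\theta.$$
A $k$-SUM solution together with user $m+1$ is feasible, so $\mathrm{OPT}\ge1$. The first $m$ users have total utility below $\alpha$. The returned set therefore has the form $S\cup\{m+1\}$, and
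$$(d(S)-B')^2\le(\beta^2-1)C^2=(\lambda B'\cot\theta)^2<1.$$
By integrality, $|S|D+a(S)=kD+B$. Since $B<D$, we get $|S|\le k$. Then $a(S)\le kB<D$, so $|S|=k$ and $a(S)=B$.

**Case 2: $K<5k^2B$.** Now (ii) holds. If $\epsilon\ge1/k$, then $\mu\ge1/k$ and $\lambda\ge\epsilon\ge1/k$. By (1), this would give
$$W\le(1+k)\Big(1+k+\frac{2\tan\theta}\lambda\Big)\le(1+k)^2K<20k^4B,$$
contradicting (ii). Hence $\mu<1/k$.

We split each number into two digits. The utility will enforce the low digit, and the curvature of the capacity circle will enforce the high digit. Let $Q$ be the largest positive integer with
$$\mu\big(k+k(k+1)(Q-1)\big)<1.\tag{2}$$
By maximality, $1/\mu\le k+k(k+1)Q$, so $1+1/\mu\le4k^2Q$. We claim that
$$\Big\lfloor\frac BQ\Big\rfloor\le\frac t{4(k+1)\lambda}.\tag{3}$$
This is trivial if $B<Q$. Otherwise $1+t/\lambda\ge W/(4k^2Q)\ge9kB/Q$, and so $t/\lambda\ge(9k-1)B/Q\ge4(k+1)B/Q$.

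Write $a_j=Qh_j+l_j$ with integers $h_j\ge0$ and $0\le l_j<Q$. There are at most $k$ pairs $(B_h,B_l)$ of nonnegative integers with $QB_h+B_l=B$ and $B_l\le k(Q-1)$. A set $S$ of size $k$ has $a(S)=B$ if and only if $(h(S),l(S))$ is one of these pairs. We make one call for each pair.

Choose a rational $\bar\lambda\in(\lambda,2\lambda]$. Choose also a rational point $\omega=e^{\mathbf i\psi}$ of the unit circle with $0<\psi<\frac\pi2$ and $t/2\le\tan\psi\le t$. It can be found in polynomial time by bisection on $\tan(\psi/2)$. Define
$$M=k(Q-1)+1,\qquad C=kM+B_l,\qquad\sigma=\bar\lambda C,$$
$$u_j=M+l_j,\qquad d_j=\omega\big(u_j+\mathbf i\sigma(h_j-B_h/k)\big).$$
Both $h_j$ and $B_h/k$ lie in $[0,\lfloor B/Q\rfloor]$, and $C<(k+1)M$. By (3),
$$\sigma|h_j-B_h/k|\le tM/2\le u_j\tan\psi.$$
Thus $\arg d_j\in[0,2\psi]\subseteq[0,\phi]$. Also $C\le k+k(k+1)(Q-1)$, so (2) gives $\mu C<1$.

Consider the pair that belongs to a $k$-SUM solution. That solution has demand $\omega C$ and utility $C$, so $\mathrm{OPT}\ge C$. The returned set $S$ satisfies
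$$C-1<(1-\eta)C\le u(S)\le|d(S)|\le(1+\epsilon)C<C+1.$$
Hence $u(S)=C$, that is, $|S|M+l(S)=kM+B_l$. Since $B_l<M$, we get $|S|\le k$. Then $l(S)<M$, so $|S|=k$ and $l(S)=B_l$. The capacity bound now reads
$$C^2+\sigma^2(h(S)-B_h)^2\le\beta^2C^2.$$
Therefore $|h(S)-B_h|\le\lambda/\bar\lambda<1$, so $h(S)=B_h$ and $a(S)=B$. ■

*Proof of Theorem 4.1(b):* We use the standard encoding of cliques by sums (cf. [11]). Let a simple graph have vertices $1,\dots,N$, and let $k=r+\binom r2$. We form vectors with the following coordinates:

- a *selector* with target 1 for each $p\in\{1,\dots,r\}$ and for each unordered pair $\{p,q\}$ of distinct indices;
- a *check* with target $N$ for each ordered pair $(p,q)$ of distinct indices.

For each $p$ and each vertex $v$, take the vector with 1 in selector $p$ and $v$ in all checks $(p,q)$. For each $p<q$ and each ordered pair $(v,w)$ of adjacent vertices, take the vector with 1 in selector $\{p,q\}$, $N-v$ in check $(p,q)$, and $N-w$ in check $(q,p)$. All other entries are 0.

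The selectors force one vertex for each index and one edge for each pair. The checks force these choices to agree. So some $k$ vectors sum to the target vector exactly when the graph has an $r$-clique.

Read the vectors as numbers in base $kN+1$, so that sums of $k$ of them have no carries. Discard numbers above the target. This gives a $k$-SUM instance with $m\le r^2N^2$ and $B\le(kN+1)^{2r^2}$.

Put $n=r^2N^2+3$. Then $36k^4B\le n^{O(r^2)}$. We have $\Gamma_n=n^{\omega(1)}$, and $\eta_n\to0$ in a fine regime. So the hypothesis of Lemma 4.3 holds whenever $N\ge N_0(r)$, for some function $N_0$. Test this hypothesis, apply the lemma if it holds, and use exhaustive search otherwise. A polynomial-time approximation algorithm would thus detect $r$-cliques in time $f(r)N^{O(1)}$. ■

*Proof of Theorem 4.1(c):* View a SUBSUM instance as $k$-SUM with $k=m$ and $2m$ numbers. Choose a sufficiently large $n=(m+\log B)^{O(1)}$ with $n\ge2m+3$, $n^c>m$ and $2^{n^c}\ge36m^4B$. Lemma 4.3 then decides the instance in polynomial time. ■

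*Proof of Theorem 4.2:* Again take $k=m$, now with $n=2m+3$. In a coarse regime put $c=1$. Choose $0<\xi\le\frac14$ with $(1+\xi)^2(1-\gamma)<1-\gamma'$. Choose $\ell_0\ge1$ such that every $\ell\ge\ell_0$ satisfies
$$36\cdot2^{\ell/(1+\xi)}\le\Gamma_\ell\le2^{(1+\xi)\ell}$$
and, in a fine regime, $\eta_\ell\le2^{-c\ell}$. Let
$$\ell=\ell_0+\big\lceil(1+\xi)\log_2B+(5+1/c)\log_2m\big\rceil.$$
Then $\Gamma_\ell\ge36m^4B$, and $\eta_\ell<1/m$ in a fine regime. Lemma 4.3 applies and makes at most $m$ calls. Since $\Gamma_\ell\le B^{(1+\xi)^2}m^{O(1)}$, the total time is
$$B^{(1+\xi)^2(1-\gamma)}(m+\log B)^{O(1)}\le B^{1-\gamma'}m^{O(1)}.\qquad\blacksquare$$

### Discussion

Both parts of [1, Theorem 4.1] follow from part (c), since we may lower $\alpha_n$ to at most $\frac12$. For the first part, an $(\alpha,1)$-approximation is also an $(\alpha,\beta)$-approximation for $\beta=1+\frac13\,4^{-n}\min\{1,\tan^2\theta\}$, and then $K\ge2^n$. For the second part, take $\tan\theta\ge2^n\beta$.

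The assumption P≠NP is unlikely to carry the theorem much further. If $\Gamma_n\le2^{n^{o(1)}}$, then by part (a), NP-hardness would give $2^{N^{o(1)}}$-time algorithms for every problem in NP, where $N$ is the input length.

The threshold is equally sharp near $\frac\pi2$. For fixed $\alpha<1$ and $\theta=\Theta(2^{-n})$, any violation $\epsilon\ge4^{-n}n^{-O(1)}$ is achievable in polynomial time. A violation $\epsilon=4^{-n}n^{-\omega(1)}$ is not, unless FPT=W[1].

## V. MATCHING ALGORITHMS FOR POWER ALLOCATION

In this section we prove the upper bounds. Throughout, we scale the instance so that $C=1$.

*Theorem 5.1:* An $(\alpha,\beta)$-approximation for CKP$[0,\phi]$ can be computed deterministically

- **(a)** in time $W\cdot L^{O(1)}$, and
- **(b)** in time $K\cdot L^{O(1/\eta)}$ if $\alpha<1$.

Our dynamic program never rounds a demand. It keeps the partial solutions that lie near a sparse set of points, which we call *portals*. Displacing the portals causes first-order errors that cancel, so a spacing of about $\sqrt\epsilon$ is enough.

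### A. Portals

Let $X\ge Y\ge0$ be rational, and let $0<\epsilon\le1$. Call $S\subseteq\mathcal N$ *confined* if $|d(S)|\le1$ and every $T\subseteq S$ satisfies $|d(T)^{\rm R}|\le X$ and $|d(T)^{\rm I}|\le Y$.

Put $h=1/(6n)$, and choose a rational $g\in[h\sqrt\epsilon/2,\,h\sqrt\epsilon]$. Define
$$\Lambda=h\mathbb Z+\mathbf ig\mathbb Z,\qquad\Lambda'=g\mathbb Z+\mathbf ih\mathbb Z,$$
$$R=\{z:|z^{\rm R}|\le2X+h,\ |z^{\rm I}|\le2Y+g\}.$$
The portal set is $P=R\cap\Lambda$ if $Y\le\frac13$, and $P=R\cap(\Lambda\cup\Lambda')$ otherwise. The set $R\cap\Lambda$ has $O((1+nX)(1+nY/\sqrt\epsilon))$ points. When $Y>\frac13$, the set $R\cap\Lambda'$ has $O(n^2(1+X)Y/\sqrt\epsilon)$ points. Hence
$$|P|=O\big(n^2(1+X)(1+Y/\sqrt\epsilon)\big).\tag{4}$$

*Lemma 5.2:* Let $S$ be confined, with indicator vector $x$. There are portals $w_0=0,w_1,\dots,w_n=0$ such that the vectors $e_j\triangleq w_{j-1}+x_jd_j-w_j$ satisfy $\sum_{j=1}^n|e_j|\le1+\epsilon/2$.

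*Proof:* Let $s=d(S)$, $S_j=S\cap\{1,\dots,j\}$ and $p_j=d(S_j)$. We choose
$$w_j=p_j-\tau_js+\rho_j,$$
where $0=\tau_0<\tau_1<\dots<\tau_n=1$ and $\rho_0=\rho_n=0$. Then
$$e_j=(\tau_j-\tau_{j-1})s+(\rho_{j-1}-\rho_j).\tag{5}$$
The point $p_j-\tau_js$ has real part at most $2X$ and imaginary part at most $2Y$ in absolute value. So all the choices below lie in $R$.

Suppose first that $|s|\le\frac12$. Take $\tau_j=j/n$, and let $w_j$ be a point of $\Lambda$ nearest to $p_j-\tau_js$. Then $|\rho_j|\le h$, and (5) gives $\sum_j|e_j|\le\frac12+2nh<1$.

Suppose now that $|s|>\frac12$. Then $|s^{\rm R}|>\frac13$ or $|s^{\rm I}|>\frac13$. In the first case, fix $0<j<n$ and let $\tau$ range over $[\frac jn,\frac jn+\frac1{2n}]$. The real part of $p_j-\tau s$ sweeps an interval longer than $h$. Choose $\tau_j$ for which it is a multiple of $h$, and round the imaginary part to a nearest multiple of $g$. This gives $w_j\in\Lambda$. In the second case $Y>\frac13$, and the same construction with the axes exchanged gives $w_j\in\Lambda'$. In both cases $|\rho_j|\le g/2$ and $\tau_j-\tau_{j-1}\ge\frac1{2n}$.

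For complex $a\ne0$ and $b$,
$$|a+b|\le\frac{|a+b|^2+|a|^2}{2|a|}=|a|+\Big\langle\frac a{|a|},b\Big\rangle+\frac{|b|^2}{2|a|}.$$
Apply this to the two terms of (5), for which $a/|a|=s/|s|$, $|a|\ge\frac1{4n}$ and $|b|\le g$. On summing over $j$, the inner products telescope:
$$\sum_j|e_j|\le|s|+\Big\langle\frac s{|s|},\rho_0-\rho_n\Big\rangle+2n^2g^2\le1+\frac\epsilon{18}.\qquad\blacksquare$$

### B. The Dynamic Program

*Lemma 5.3:* Let $0\le\eta<1$, and let $L$ also count the lengths of $X$ and $Y$. In time
$$\frac{(1+X)(1+Y/\sqrt\epsilon)}{\max\{\eta,\epsilon\}}\,L^{O(1)}$$
one can find a set $\hat S$ with $|d(\hat S)|\le1+\epsilon$ and $u(\hat S)\ge(1-\eta)u(S)$ for every confined $S$. By symmetry, the same holds with the real and imaginary axes exchanged.

*Proof:* Start with $\mathcal F_0=\{\emptyset\}$. At stage $j$, the *candidates* are the sets $T$ and $T\cup\{j\}$ for $T\in\mathcal F_{j-1}$. One of the two rules below selects $\mathcal F_j$ from the candidates. The output is a set of largest utility in $\mathcal F_n\cup\{\emptyset\}$ among those with $|d(T)|\le1+\epsilon$.

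Fix a confined $S$ with $u(S)>0$, and take $S_j$, $w_j$ and $e_j$ from Lemma 5.2. For $T\in\mathcal F_{j-1}$, the set $T'=T\cup(S\cap\{j\})$ is a candidate, and
$$|d(T')-w_j|\le|d(T)-w_{j-1}|+|e_j|.\tag{6}$$

**Rule for $\eta\le\epsilon$.** Let $\nu=\epsilon/(2n)$. For every portal $w$ and every multiple $r\in[0,2]$ of $\nu$, keep a candidate of largest utility among those with $|d(T)-w|\le r$, if there is one.

Put $r_j=\sum_{i\le j}\nu\lceil|e_i|/\nu\rceil$. By Lemma 5.2, $r_j\le1+\epsilon/2+n\nu=1+\epsilon\le2$. We claim that $\mathcal F_j$ contains a set $T_j$ with
$$u(T_j)\ge u(S_j),\qquad|d(T_j)-w_j|\le r_j.$$
This holds for $j=0$. Given $T_{j-1}$, the candidate $T_{j-1}'$ has both properties at stage $j$ by (6). So does the set kept for $(w_j,r_j)$. Since $w_n=0$, we obtain $u(T_n)\ge u(S)$ and $|d(T_n)|\le1+\epsilon$.

**Rule for $\eta>\epsilon$.** Guess the largest utility $\bar u$ in $S$. That is, run the program for each of the at most $n$ positive values and return the best result. Users with larger utility are never added to a candidate. For the others put
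$$\tilde u_j=\lfloor nu_j/(\eta\bar u)\rfloor.\tag{7}$$
For every portal $w$ and every integer $v\in[0,n^2/\eta]$, keep a candidate minimizing $|d(T)-w|$ among those with $\tilde u(T)\ge v$, if there is one.

Use (6) and the pair $(w_j,\tilde u(S_j))$ in the same induction. It shows that $\mathcal F_j$ contains a set $T_j$ with $\tilde u(T_j)\ge\tilde u(S_j)$ and $|d(T_j)-w_j|\le\sum_{i\le j}|e_i|$. Thus $|d(T_n)|\le1+\epsilon$, and
$$u(T_n)\ge\frac{\eta\bar u}n\,\tilde u(S)\ge u(S)-\eta\bar u\ge(1-\eta)u(S).$$

**Running time.** At each stage, the numbers of candidates and of selections are at most $N=O(|P|n^2/\max\{\eta,\epsilon\})$. We use planar nearest-neighbour search: after $O(N\log N)$ arithmetic operations on $N$ points, each query takes $O(\log N)$ operations [14].

Sort the candidates by decreasing utility, using $\tilde u$ for the second rule, and build a balanced binary tree on this order. At each node, store a nearest-neighbour structure for the demands of the candidates below it.

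For the first rule, check at the root that some candidate is within distance $r$ of $w$. Then descend, entering the left child whenever it contains such a candidate. For the second rule, the candidates with $\tilde u(T)\ge v$ form a prefix of the order. This prefix is the union of $O(\log N)$ subtrees, and we query each of them.

A stage thus takes $O(N\log^2N)$ arithmetic operations, plus $O(n)$ per candidate to record its set. Distances are compared through their squares. Every point is a portal or a sum of at most $n$ input demands, so all numbers have $L^{O(1)}$ bits. Since $\log N\le L^{O(1)}$, the bound follows from (4). ■

### C. Proof of Theorem 5.1

Every $z\in\mathcal D_\phi$ satisfies $z^{\rm I}\ge0$ and $z^{\rm R}\ge-z^{\rm I}\tan\theta$. Let $S^*$ be an optimal solution and $s=d(S^*)$. For $T\subseteq S^*$, apply these inequalities to $d(T)$ and $s-d(T)$ to obtain
$$0\le d(T)^{\rm I}\le s^{\rm I}\le1,\qquad|d(T)^{\rm R}|\le|s^{\rm R}|+\tan\theta.\tag{8}$$

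Suppose that $\beta>2$, and multiply all demands by $2/\beta$. By (8), $S^*$ is then confined for $X=2(1+\tan\theta)/\beta$ and $Y=2/\beta$. Lemma 5.3, with its parameters $\epsilon$ and $\eta$ set to 1 and 0, gives a $(1,\beta)$-approximation in time $(1+\tan\theta/\beta)L^{O(1)}$. Since $\lambda\le\beta$ and $K\le W$, both parts follow. From now on let $\beta\le2$, so that $\lambda\le\sqrt{3\epsilon}$.

**Part (a).** If $t\le1$, then $s^{\rm I}\le\sin\phi\le2t$. So for every $t$, the set $S^*$ is confined for $X=1+\tan\theta$ and $Y=\min\{1,2t\}$. The product $(1+X)(1+Y/\sqrt\epsilon)$ is at most $2(1+2t/\sqrt\epsilon)$ if $t\le1$. By (1), it is at most $5t/\sqrt\epsilon$ if $t>1$. Both bounds are $O(1+t/\lambda)$, and Lemma 5.3 gives the result.

**Part (b).** If $\theta\ge\frac\pi6$, then $t\le4\tan\theta$ by (1). Hence $W=O(K/\eta)$, and part (a) suffices.

Let $\theta<\frac\pi6$. All demands lie in $\mathcal D\triangleq\mathcal D_{\pi/2+\theta}$. Let $\mathcal I$ be the cone of arguments in $[2\theta,\frac\pi2-\theta]$, including 0. It is described by two rational linear inequalities. We run one procedure for each of the following three cases, and return the best set found with $|d(T)|\le\beta$.

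*Case 1: $\arg s<2\theta$.* Here $s^{\rm I}\le2\tan\theta$. By (8), $S^*$ is confined for $X=2$ and $Y=2\tan\theta$. Lemma 5.3 takes time $(K/\eta)L^{O(1)}$.

*Case 2: $\arg s>\frac\pi2-\theta$.* Here $|s^{\rm R}|\le\tan\theta$, so (8) gives $|d(T)^{\rm R}|\le2\tan\theta$. Lemma 5.3 applies with the same $X$ and $Y$ and with the axes exchanged.

*Case 3: $s\in\mathcal I$.* We first show that inside $\mathcal I$, removing demand is safe:
$$z\in\mathcal I,\quad z=f+v,\quad f,v\in\mathcal D\quad\Longrightarrow\quad|v|\le|z|.\tag{9}$$
The angle between $f$ and $z$ is at most $\frac\pi2-\theta$, and the angle between $f$ and $v$ is at most $\frac\pi2+\theta$. Therefore
$$|z|^2-|v|^2=\langle f,z+v\rangle\ge|f|\,(|z|-|v|)\sin\theta.$$
If $|v|>|z|$, dividing by $|z|-|v|$ gives $|z|+|v|\le|f|\sin\theta\le(|z|+|v|)/2$. This is impossible, which proves (9).

We can now guess and round as in [5]. Let $q=\lceil4/\eta\rceil$, and try all sets of at most $q$ users. We may then assume that $|S^*|>q$ and $\mathrm{OPT}>0$.

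Guess a set $H$ of $q$ users of largest utility in $S^*$. Guess also the largest multiple $U$ of $\eta u(H)/2$ that is at most OPT. Since $u(H)\le\mathrm{OPT}\le n\,u(H)$, there are $O(n/\eta)$ choices for $U$, and $U\ge(1-\eta/2)\mathrm{OPT}$.

Let $\mathcal X$ consist of all $x\in[0,1]^n$ with $x_j=1$ for $j\in H$, and with $x_j=0$ for those $j\notin H$ that have $u_j>\min_{i\in H}u_i$. Extend $d$ and $u$ linearly to $\mathcal X$, and solve
$$\min\{|d(x)|^2: x\in\mathcal X,\ u(x)\ge U,\ d(x)\in\mathcal I\}.$$
This is a convex quadratic program with rational data, so an exact optimum $x$ can be found in polynomial time [15]. The indicator vector of $S^*$ is feasible, so $z=d(x)$ satisfies $|z|\le1$.

Next, find an optimal vertex $y$ of the linear program $\max\{u(y):y\in\mathcal X,\ d(y)=z\}$. Apart from bounds on the variables, it has only two real equality constraints. So $y$ has at most two fractional coordinates. Each belongs to a user of utility at most $u(H)/q\le\eta\,\mathrm{OPT}/4$.

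The set $\hat S=\{j:y_j=1\}$ therefore has utility at least $U-\eta\,\mathrm{OPT}/2\ge(1-\eta)\mathrm{OPT}$. Both $d(\hat S)$ and $z-d(\hat S)$ lie in $\mathcal D$, so (9) gives $|d(\hat S)|\le1$. This procedure takes time $L^{O(1/\eta)}$. ■

### Discussion

For constant $\alpha$ and $\beta$, the link with SUBSUM in Theorem 4.2 is an equivalence.

*Proposition 5.4:* Fix $0<\alpha<1<\beta$ and $0<\gamma<1$. An $(\alpha,\beta)$-approximation for CKP$[0,\phi]$, with $\phi$ part of the input, can be computed in time $K^{1-\gamma}L^{O(1)}$ if and only if SUBSUM can be solved in time $B^{1-\gamma}(m+\log B)^{O(1)}$.

*Proof:* For "only if", apply Lemma 4.3(i) with $k=m$ and a suitable $t=\Theta(m^4B)$.

For "if", let $X=1+\tan\theta=O(K)$ and $\nu=\min\{\epsilon,1\}/(2n)$. By (8), we may delete the users with $|d_j^{\rm R}|>X$ or $d_j^{\rm I}>1$. Guess $\bar u$ and round the utilities as in (7). Put
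$$a_j=\lfloor d_j^{\rm R}/\nu\rfloor,\qquad b_j=\lfloor d_j^{\rm I}/\nu\rfloor,\qquad Z=\lceil X/\nu\rceil.$$
Let $D=n^{O(1)}$ be an integer exceeding $n$, $\sum_jb_j$ and $\sum_j\tilde u_j$. Encode user $j$ by the positive integer
$$\tilde u_j+Db_j+D^2+D^3(a_j+Z).$$

Since $|a(S^*)|\le1/\nu+n$, there are $n^{O(1)}$ possibilities for the tuple $(\tilde u(S^*),b(S^*),|S^*|,a(S^*))$. Each determines a SUBSUM target of size at most $Kn^{O(1)}$. If a solution exists, we can find one with $O(n)$ decision calls.

No carries occur. So for the correct guess, the solution $S$ has the same four totals as $S^*$. It follows that $u(S)\ge\alpha\,\mathrm{OPT}$ and $|d(S)-d(S^*)|\le\sqrt2\,n\nu\le\epsilon$. We return the best set found with $|d(S)|\le\beta$. ■

## VI. CONCLUSION AND FUTURE WORK

The quantities $K$ and $W$ determine, assuming FPT≠W[1], where bi-criteria approximation of CKP stops being possible in polynomial time. The two hardness results of [1] lie at the exponential end of this scale.

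Our exponents are optimal relative to SUBSUM, in the sense of Theorem 4.2. We proved the converse only for constant $\alpha<1$ and $\beta>1$, and it would be interesting to have it for $\alpha=1$ or for vanishing $\epsilon$. We did not optimize the polynomial factors in $L$. A further direction is to find the corresponding threshold for electric networks with several capacity constraints.
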